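# Flow Control with Quantized Marking: Exact Throughput and Periodic Locking for Inelastic Sources

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study dual-gradient flow control in which each source rounds its price to a multiple of the reciprocal of its own window, and we ask what each source receives in the long run. Suppose that every source has price elasticity below one and is willing to absorb enough marks per window. We prove the following on every network, for almost all round-trip times and capacities and every sufficiently small constant stepsize. From every initial condition, the throughputs converge exactly to the solution of a modified utility maximization problem. The number of sources that remain aperiodic equals the number of bottleneck links. All other sources lock onto periodic orbits, which do not respond to small changes in capacity. Two-source examples show that the elasticity condition cannot be dropped: at every constant elasticity of one or more, throughput can depend on the initial condition.**

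## I. Introduction

Congestion control can be viewed as a distributed method for maximizing total utility subject to link capacities [10], [13]. Mehyar, Spanos and Low [14] considered the dual-gradient algorithm of [13] when sources must estimate their prices. In their main example, a source with window $w$ resolves its marking probability only to a multiple of $1/w$. They bound this error and obtain a region that the load of a single link keeps visiting. Their simulated rates continue to oscillate irregularly, and they give no bounds on individual sources.

Later analyses of persistent error also conclude that the iterates approach a neighborhood of the optimum, whose size depends on the error [1], [3], [17]. Such results do not say whether long-run throughputs exist, or whether they depend on the initial condition. The question has substance, since integral control of agents with discrete responses can regulate the aggregate while destroying ergodicity [5].

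The error model of [14] has a feature that an error bound discards: the grid on which a source reads the price is set by its previous decision. Each source is therefore a dynamical system even at a constant price. *Which allocation does a network of such sources select, and which sources sustain the irregular oscillation?*

We answer both questions for sources with elasticity below one and enough marks per window, for almost all round-trip times and capacities and small stepsizes (Theorem 2). The throughputs solve a modified utility maximization problem with no residual error. If there are $b$ bottleneck links, exactly $b$ sources remain aperiodic, however many sources there are. Those $b$ sources absorb the whole of any small change in capacity. Theorem 3 shows that this picture can fail at proportional fairness, where the elasticity is one, and at every larger constant elasticity.

At a constant price, a source is a piecewise contraction of an interval. Periodic locking and staircase responses are classical for such maps [9], including leaky sigma-delta modulators [4]. For affine branches, the exceptional parameters are known to have Hausdorff dimension zero [6], [8], [11]. Parts b) and c) of Theorem 1 adapt these ideas, and we do not claim them as new in substance. Averaging through invariant measures is also a known method [2]. To our knowledge, the reduction of quantized marking to such maps and the resulting network theorem are new.

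## II. Model, Assumptions, and Notation

There are $L$ links with capacity vector $c$, and $S$ sources, each using at least one link. Let $R$ be the $L\times S$ zero-one routing matrix. Link prices $p\ge0$ give path prices $q=R^Tp$. Source $s$ has a round-trip time $d_s>0$, a rate interval $I_s=[m_s,M_s]$ with $0<m_s<M_s$, and a utility $U_s$. The error-free algorithm solves

$$\max_{x_s\in I_s}\ \sum_sU_s(x_s)\qquad\text{subject to}\quad Rx\le c.\tag{1}$$

Put $V_s=d_sU_s$, and let $X_s(u)$ maximize $V_s(x)-ux$ over $I_s$. A source with window $d_sx_s$ that counts $k$ marks estimates its price as $k/(d_sx_s)$. Its best response is then $X_s(k/x_s)$. The synchronous algorithm with the quantization error of [14] is therefore, for $t\ge1$,

$$k_s(t)\in\mathbb Z,\qquad |k_s(t)-d_sq_s(t)\,x_s(t-1)|\le\tfrac12,\tag{2}$$

$$x_s(t)=X_s\big(k_s(t)/x_s(t-1)\big),\tag{3}$$

$$p(t+1)=\big[p(t)-\gamma\,(c-Rx(t))\big]^+.\tag{4}$$

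Ties in (2) may be broken arbitrarily. We do not truncate estimates at 1. This makes no difference while path prices stay at least one grid step below 1.

We use the following assumptions.

**A1:** Each $V_s$ is increasing and twice continuously differentiable, with $V_s''<0$. Also $c>Rm$ componentwise.

**A2:** There is $\sigma_s>1$ such that $-xV_s''(x)\ge\sigma_sV_s'(x)$ on $I_s$.

**A3:** $M_sV_s'(M_s)\ge 2\sigma_s/(\sigma_s-1)$.

Assumption A2 says that the price elasticity of demand is at most $1/\sigma_s<1$. It holds for the fair utilities $V'(x)=Kx^{-\sigma}$ of [16] when $\sigma>1$. The quantity $xV_s'(x)$ is the number of marks per window at which the source keeps the rate $x$. For $\sigma_s=2$, assumption A3 asks that this number be at least four.

The rule (3) depends only on $V_s$ and $I_s$. When we say "almost every $d$," these data are held fixed, so the same protocols run over different round-trip times.

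A sequence is *asymptotically periodic* if its difference from some periodic sequence tends to zero. The *throughput* is $\lim_T T^{-1}\sum_{t=1}^Tx(t)$, when this limit exists.

## III. Quantization Error as a Piecewise Contraction

In this section and the next, we consider one source satisfying A1–A3 and drop its index. Write $z=dq$, $\beta=1/\sigma$, $\xi=\log x$ and $J=[\log m,\log M]$. Rule (3) applies the map

$$f_k(\xi)=\log X(ke^{-\xi}).$$

By A2, $\log X(u)$ is a nonincreasing $\beta$-Lipschitz function of $\log u$. Hence each $f_k:J\to J$ is a nondecreasing $\beta$-contraction, and $f_{k+1}\le f_k$. The fixed points $a_k$ of these maps satisfy $a_{k+1}\le a_k$.

If $X(u)<M$, then $u\ge V'(X(u))$. Since $xV'(x)$ is decreasing by A2, assumption A3 gives

$$X(u)<M\quad\Longrightarrow\quad uX(u)\ge\frac{2}{1-\beta}.\tag{5}$$

**Definition:** A pair $(\xi,k)\in J\times\mathbb Z_{\ge0}$ is *admissible* at $z\ge0$ if $|k-ze^\xi|\le\frac12$. A *complete orbit* is a two-sided sequence of admissible pairs with $\xi_{t+1}=f_{k_t}(\xi_t)$. Let $A(z)$ be the set of pairs on complete orbits. A *stationary law* at $z$ is a probability distribution on admissible pairs under which $\xi$ and $f_k(\xi)$ have the same distribution.

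Admissibility is a closed condition, so a diagonal argument shows that $A(z)$ is nonempty and compact. Stationary laws exist as weak limits of empirical distributions along orbits. Every pair in the support of a stationary law has a predecessor and a successor in that support. The support therefore lies in $A(z)$.

**Lemma 1:** Let $j$ be the smallest count occurring in $A(z)$. Every $(\xi,k)\in A(z)$ has $k\in\{j,j+1\}$ and $a_{j+1}\le\xi\le a_j$. If $(\xi,j)$ and $(\xi',j+1)$ both belong to $A(z)$, then with $\tau=\log((j+\frac12)/z)$,

$$\xi\le \tau\le\xi',\qquad f_j(\xi)\ge f_{j+1}(\xi').\tag{6}$$

*Proof.*

*a) Two Counts:* Let $x_-$ and $x_+$ be the smallest and largest rates in $A(z)$. If $x_-=M$, admissibility leaves at most two counts, and they are consecutive.

Suppose $x_-<M$. An admissible pair with rate $x$ and count $k$ has $k/x\le2z$, because $k-\frac12\ge k/2$ for $k\ge1$. Thus $x_-=X(u)$ for some $u\le2z$, and (5) gives $zx_-\ge1/(1-\beta)$. Since $j+\frac12\ge zx_-$, we obtain

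$$j\ge1,\qquad \beta\le\frac{j-1/2}{j+1/2}.$$

All estimates $k/x$ on $A(z)$ lie between $zj/(j+\frac12)$ and $zj/(j-\frac12)$. Each rate in $A(z)$ is the response to such an estimate, so

$$\log\frac{x_+}{x_-}\le\int_{j-1/2}^{j+1/2}\frac{\beta\,dw}{w}<\int_{j-1/2}^{j+1/2}\frac{dw}{w+1}=\log\frac{j+3/2}{j+1/2}.$$

Hence $zx_+<j+\frac32$, which excludes counts above $j+1$.

*b) Order:* Put $\xi_\pm=\log x_\pm$. Both points have predecessors, so $\xi_+\le f_j(\xi_+)$ and $\xi_-\ge f_{j+1}(\xi_-)$. This gives $a_{j+1}\le\xi_-\le\xi_+\le a_j$.

Suppose both counts occur. Admissibility gives $\xi\le\tau\le\xi'$. Therefore $a_{j+1}\le\tau\le a_j$ and $f_{j+1}(\tau)\le\tau\le f_j(\tau)$.

If $\xi_+$ has a predecessor with count $j$, then $\xi_+\le f_j(\tau)$. Otherwise $\xi_+\le f_{j+1}(\xi_+)$, and so $\xi_+\le a_{j+1}\le f_j(\tau)$. In the same way, $\xi_-\ge f_{j+1}(\tau)$. Consequently

$$f_j(\xi)-f_{j+1}(\xi')\ge f_j(\tau)-f_{j+1}(\tau)-\beta(\xi'-\xi)\ge(1-\beta)\big(f_j(\tau)-f_{j+1}(\tau)\big)\ge0.$$

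∎

## IV. Demand under Quantization

**Definition:** A price $z$ is *critical* if $|k-ze^\xi|=\frac12$ for some $(\xi,k)\in A(z)$. Let $C$ be the set of critical prices. A bounded set is *thin* if its upper box dimension is zero.

**Theorem 1:** Under A1–A3, a source has the following properties.

*a) Monotonicity:* If $z<z'$, the rate under any stationary law at $z'$ is stochastically no larger than the rate under any stationary law at $z$.

*b) Locking:* If $z\notin C$, then $A(z)$ is a single periodic orbit. There is $h>0$ such that, if the source is driven by any price sequence that eventually stays within $h$ of $z$, its rate converges geometrically to this orbit, up to a time shift.

*c) Few Critical Prices:* $C$ is closed, omits $0$, and is a countable union of thin sets.

*Proof.*

a) Take a stationary law, and write its mean count as $n=j+\rho$, with $j$ an integer and $0\le\rho<1$. Let $Q:[0,1)\to J$ be the right-continuous quantile function of $\xi$. By Lemma 1, the law is that of

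$$\big(Q(u),\ j+\mathbf 1\{u\ge1-\rho\}\big),\qquad u\text{ uniform on }[0,1).\tag{7}$$

If $\rho=0$, contraction gives $Q\equiv a_j$. In all cases $a_{j+1}\le Q\le a_j$. Moreover,

$$Q(u)=\begin{cases}f_{j+1}(Q(u+1-\rho)),&u<\rho,\\ f_j(Q(u-\rho)),&u\ge\rho.\end{cases}\tag{8}$$

Indeed, the right side is right-continuous, is nondecreasing by (6), and has the distribution of $f_k(\xi)$.

Take a second stationary law, at any price, with data $n',j',\rho',Q'$. We claim that

$$n\le n'\quad\Longrightarrow\quad Q'\le Q.\tag{9}$$

If $j<j'$, then $Q'\le a_{j'}\le a_{j+1}\le Q$. If $j=j'$ and $\rho=0$, then $Q'\le a_j=Q$.

It remains to treat $j=j'$ and $0<\rho\le\rho'$. Let $\Delta=\sup_u[Q'(u)-Q(u)]^+$. For $u<\rho$ or $u\ge\rho'$, both laws use the same branch of (8), and $Q'$ is evaluated at an argument no larger than that of $Q$. Hence $Q'(u)\le Q(u)+\beta\Delta$. For $\rho\le u<\rho'$,

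$$Q'(u)\le f_{j+1}(Q'(1^-))\le f_{j+1}(Q(1^-))+\beta\Delta=Q(\rho^-)+\beta\Delta\le Q(u)+\beta\Delta .$$

Thus $\Delta\le\beta\Delta$, which proves (9).

Now let the two prices satisfy $z<z'$. If $n'<n$, then (9) gives $Q\le Q'$, so $ze^{Q}<z'e^{Q'}$. In the coupling (7), admissibility then gives $k'>k-1$, that is, $k'\ge k$. This contradicts $n'<n$. Hence $n\le n'$, and $Q'\le Q$ by (9).

b) Since $z\notin C$ and $A(z)$ is compact, there are $\delta,h_0>0$ with the following property. If $(\xi,k)\in A(z)$, $|\xi'-\xi|\le\delta$ and $|z'-z|\le h_0$, then $k$ is the unique admissible count for $\xi'$ at $z'$.

We may thus identify $A(z)$ with a subset of $J$. The dynamics map this subset onto itself, and they contract by the factor $\beta$ any two points within $\delta$ of each other. Cover $A(z)$ by $N$ subsets of diameter at most $\delta$. Their $t$-th images cover $A(z)$ and have diameter at most $\beta^t\delta$. Hence $A(z)$ has at most $N$ points and is a union of cycles.

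Each cycle carries a stationary law at both $z$ and $z+h_0$. By a), any two cycles dominate each other stochastically, so there is only one.

For some $h\in(0,h_0]$, every trajectory driven by prices within $h$ of $z$ comes within $\delta$ of $A(z)$. Otherwise, take counterexamples with $h_i\to0$, shift the $i$-th by $i$ steps, and pass to a diagonal limit. This produces a complete orbit at $z$ at distance at least $\delta$ from $A(z)$, which is impossible. Once within $\delta$, a trajectory uses the counts of the cycle, and its distance from the cycle contracts at every step.

c) Closedness follows by taking limits of complete orbits, and clearly $0\notin C$.

Let $z\in C$, and take a complete orbit with a tie at time $0$. Either count at time $0$ can be continued forward, so both resulting pairs belong to $A(z)$. By Lemma 1, the counts are $j$ and $j+1$, and $\xi_0=\tau$.

If $\xi_t=\tau$ for some $t<0$, then $\tau$ is the unique fixed point of a finite composition of $f_j$ and $f_{j+1}$. There are countably many such points.

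Otherwise, the past count sequence cannot contain both $j\,w\,j$ and $(j+1)\,w\,(j+1)$, for any word $w$. By (6), the point reached after the initial $j$ is at least the point reached after the initial $j+1$. Applying $w$ preserves this order. The final letters require the first point to be at most $\tau$ and the second to be at least $\tau$. Both would then equal $\tau$ at negative times.

A binary word with no such pair of factors is *balanced* [12, Proposition 2.1.3]. The number of balanced words of length $n$ is $1+\sum_{i=1}^n(n-i+1)\varphi(i)\le1+n^3$, where $\varphi$ is Euler's function [15]. The composition of maps along each word sends $J$ to an interval of length at most $\beta^n|J|$.

Thus, for every $n$, the point $\tau$ lies in one of at most $1+n^3$ such intervals, which depend only on $j$ and $n$. For fixed $j$, these values of $\tau$ form a thin set, and so do the corresponding prices $z=(j+\frac12)e^{-\tau}$. ∎

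Choose a stationary law at each $z\ge0$, and let $\bar X(z)$ be its mean rate. Put $\bar X(z)=M$ for $z<0$. By Theorem 1, $\bar X$ is a staircase: it is nonincreasing, and it is locally constant outside a closed set of Hausdorff dimension zero. It equals $M$ for $z<1/(2M)$ and equals $m$ for $z\ge z_{\max}:=V'(m)+1/(2m)$.

Define

$$G(z)=-\int_0^z\bar X(u)\,du,\qquad \bar U(x)=\frac1d\,\min_z\{G(z)+zx\}\quad(x\in I).$$

The function $G$ is convex. We call the concave function $\bar U$ the *effective utility*. Neither depends on the stationary laws chosen. By Theorem 1a), the mean rate $\hat x$ of every stationary law at $z$ satisfies

$$-\hat x\in\partial G(z).\tag{10}$$

## V. Optimization and Locking in the Network

The *effective problem* is

$$\max_{x_s\in I_s}\ \sum_s\bar U_s(x_s)\qquad\text{subject to}\quad Rx\le c.\tag{11}$$

By convex conjugacy [7], its dual function is

$$\bar D_c(p)=\sum_s\frac{G_s(d_sq_s)}{d_s}+c^Tp .$$

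Since $G_s(z)+m_sz$ is bounded on $z\ge0$ and $c>Rm$, this function attains its minimum over $p\ge0$.

**Theorem 2:** Fix $R$ and sources $(V_s,I_s)$ satisfying A1–A3. For almost every $d$ and, given $d$, almost every $c>Rm$, problem (11) has a unique solution $x^\circ$ and a unique multiplier $p^\circ$. Let $B=\{l:p_l^\circ>0\}$ be the set of bottleneck links.

There are a set $F$ of exactly $|B|$ sources, with the submatrix $R_{BF}$ invertible, and a number $\gamma_0>0$ with the following properties. They hold for every $\gamma\in(0,\gamma_0)$ and every trajectory of (2)–(4).

*a) Exact Throughput:* The throughput exists and equals $x^\circ$.

*b) Locking:* The rate of each source outside $F$ converges geometrically to a periodic orbit. Up to a time shift, this orbit is independent of $\gamma$ and of the initial condition.

*c) Aperiodicity:* No source in $F$ has an asymptotically periodic rate.

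*d) Rigidity:* For every $c'$ in a neighborhood of $c$, independent of $\gamma$, statement b) holds with the same orbits. The throughput $x'$ exists, and $x'_F=x_F^\circ+R_{BF}^{-1}(c'_B-c_B)$.

*Proof.* There are four steps.

*Step 1) Choice of Round-Trip Times:* We show that, for almost every $d$, there is no relation

$$\sum_{s\in T}\frac{n_sz_s}{d_s}=0\tag{12}$$

with $T$ nonempty, $n_s$ nonzero integers, and $z_s\in C_s$.

Fix $T$ and the $n_s$. The set of $d$ admitting a solution is a projection of a countable union of compact sets, so it is measurable. Fix $r\in T$ and all $d_s$ with $s\ne r$. Since $z_r>0$, relation (12) places $1/d_r$ in the image of $\prod_{s\in T}C_s$ under the locally Lipschitz map

$$z\longmapsto-\frac1{n_rz_r}\sum_{s\in T\setminus\{r\}}\frac{n_sz_s}{d_s}.$$

A finite product of thin sets is thin. By Theorem 1c), this image has Hausdorff dimension zero and hence measure zero. Fubini's theorem and a countable union prove the assertion. Fix such a $d$.

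*Step 2) Choice of Capacities:* The function $c\mapsto\min_{p\ge0}\bar D_c(p)$ is concave, and every minimizer is a supergradient of it. It is differentiable almost everywhere, so the minimizer $p^\circ$ is unique for almost every $c$. Put

$$z_s^\circ=d_s(R^Tp^\circ)_s,\qquad F=\{s:z_s^\circ\in C_s\}.$$

The columns of $R_{BF}$ are linearly independent. Otherwise they would satisfy a relation with integer coefficients, and its inner product with $p_B^\circ$ would give (12). Hence $|F|\le|B|$.

By the optimality conditions, the solutions of (11) are the vectors $x$ such that $-x_s\in\partial G_s(z_s^\circ)$ for all $s$, and $Rx\le c$ with equality on $B$. For $s\notin F$, the first condition forces $x_s$ to be the mean rate of the cycle $A_s(z_s^\circ)$. The remaining coordinates satisfy

$$R_{BF}\,x_F=c_B-R_{BF^c}\,x_{F^c}.\tag{13}$$

By contraction, each finite word of counts, repeated forever, determines one periodic rate sequence for source $s$. Let $P_s$ be the countable set of mean rates of these sequences. Then $x_s\in P_s$ for $s\notin F$.

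There are countably many choices of $B$, $F$ and $x_{F^c}\in\prod_{s\notin F}P_s$ for which $R_{BF}$ has independent columns. For each choice with $|F|<|B|$, equation (13) confines $c$ to a proper affine subspace. For each choice with $|F|=|B|$, the condition that a coordinate of the solution lie in the corresponding $P_s$ confines $c$ to countably many hyperplanes.

Discard all these null sets. Then $R_{BF}$ is square and invertible, the solution $x^\circ$ is unique, and

$$x_s^\circ\notin P_s\qquad(s\in F).\tag{14}$$

*Step 3) Confinement of the Prices:* Fix $h>0$. We show that $\|p(t)-p^\circ\|\le h$ eventually, for all $c'$ near $c$ and all small $\gamma$.

By convexity and uniqueness, there is $a>0$ such that $\bar D_c(p)-\bar D_c(p^\circ)\ge3a\|p-p^\circ\|$ whenever $p\ge0$ and $\|p-p^\circ\|\ge h/2$. For such $p$, and for $\|c'-c\|\le a$,

$$\bar D_{c'}(p)-\bar D_{c'}(p^\circ)\ge ah.\tag{15}$$

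Choose $\varepsilon>0$ with $\varepsilon\sum_s1/d_s\le ah/2$. We claim that the following holds for all large $N$ and all small $\theta\in(0,1]$. If source $s$ starts at any rate and is driven for $N$ steps by prices within $\theta$ of some $z\ge0$, then its average rate $\hat x_s$ satisfies

$$\hat x_s\,(z_s^\circ-z)\ge G_s(z)-G_s(z_s^\circ)-\varepsilon.\tag{16}$$

For $z\ge z_{\max}+1$, all these rates equal $m_s$, and (16) follows from (10). If the claim failed for smaller $z$, we could take counterexamples with $N_i\to\infty$, $\theta_i\to0$ and $z_i\to z$. A subsequence of their empirical distributions of pairs converges weakly. The limit is supported on pairs admissible at $z$. It is stationary, because the empirical distributions of $\xi$ and $f_k(\xi)$ differ only in the two endpoint terms. Its mean rate would then violate (10). This proves the claim.

Fix $N$ and $\theta$ that work for all sources. Let $Y$ bound $\|c'-Rx\|$ over all allowed rates and all $\|c'-c\|\le a$. Take $\gamma$ so small that

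$$\gamma NY\sqrt L\,\max_sd_s\le\theta,\qquad \gamma NY\le h/4,\qquad 3\gamma NY^2\le ah/2 .$$

Projection onto the orthant is nonexpansive, so

$$\|p(t+1)-p^\circ\|^2\le\|p(t)-p^\circ\|^2-2\gamma\langle c'-Rx(t),\,p(t)-p^\circ\rangle+\gamma^2Y^2 .$$

Sum this over a block of $N$ steps starting at time $t$. The price moves by at most $\gamma NY$ during the block. With $\hat x$ the average rate vector of the block, we obtain

$$\|p(t+N)-p^\circ\|^2\le\|p(t)-p^\circ\|^2-2\gamma N\langle c'-R\hat x,\,p(t)-p^\circ\rangle+3\gamma^2N^2Y^2 .$$

If $\|p(t)-p^\circ\|\ge h/2$, then (15) and (16) make the inner product at least $ah/2$. The squared distance then falls by at least $\gamma Nah/2$. If $\|p(t)-p^\circ\|<h/2$, the block ends within $3h/4$ of $p^\circ$.

Hence the distance is eventually at most $3h/4$ at the ends of consecutive blocks, and at most $h$ at all times.

*Step 4) Individual Sources:* Choose $h$ so small that prices within $h$ of $p^\circ$ are positive on $B$ and lie in the locking range of Theorem 1b) for every $s\notin F$. Step 3 then gives b), for $c$ and for all nearby $c'$.

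For $l\in B$, the projection in (4) is eventually inactive, so

$$p_l(t+1)-p_l(t)=\gamma\big((Rx(t))_l-c_l'\big).$$

Since $p_l$ is bounded, the average load on $l$ converges to $c_l'$. The average rates outside $F$ converge to $x^\circ_{F^c}$. As $R_{BF}$ is invertible, the average rates in $F$ converge to the solution of (13) with $c'$ in place of $c$. This proves a) and d).

Finally, suppose that for capacities $c$ the rate of some $s\in F$ approaches a periodic sequence $w$. The counts are bounded. Passing to a subsequence in each phase shows that $w(i)=X_s(k_i/w(i-1))$ for some integers $k_i$. The mean of $w$ therefore belongs to $P_s$. By a) this mean is $x_s^\circ$, which contradicts (14). ∎

The count $|F|=|B|$ resembles the count of basic variables in a linear program. A locked source has only countably many possible throughputs, so at least $|B|$ sources must remain free to fill $|B|$ generic capacities. A free source needs a critical price, and critical prices are so rare that $|B|$ link prices can supply at most $|B|$ of them.

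## VI. Special Cases

*Two-Source-Single-Link*

Let $d_1=d_2=1$, $I_1=I_2=[10,100]$, $V_1'(x)=400/x^2$ and $V_2'(x)=441/x^2$. Assumptions A2 and A3 hold with $\sigma=2$.

The rate 40 is a fixed point of source 1 with count 10. It is strictly admissible for $0.2375<p<0.2625$. By Lemma 1, no other count occurs in $A_1(p)$ on this interval, so these prices are not critical for source 1.

In the same way, source 2 has rate $44.1$ just below $p=10.5/44.1\approx0.2381$. It has rate $441/11\approx40.09$ just above $p=115.5/441\approx0.2619$.

For $80.1<c<84.1$, the effective price lies between these last two prices, and hence inside the locking interval of source 1. Steps 3 and 4 apply for almost every such $c$. For small $\gamma$, the rate of source 1 converges to exactly 40, and source 2 has throughput $c-40$.

The error-free algorithm would give source 1 the rate $20c/41$. Under quantization, it receives none of the additional capacity anywhere in this range.

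*Large Windows*

When windows are large, only the elasticity at the optimum matters.

**Corollary 1:** Let utilities $U_s^0$ and capacities $c^0$ satisfy A1. Suppose that problem (1) has a unique multiplier $p^*$, and that its solution satisfies

$$m_s<x_s^*<M_s,\qquad -x_s^*\,(U_s^0)''(x_s^*)>(U_s^0)'(x_s^*)\qquad\text{for all }s.$$

Then there is $\varepsilon>0$ with the following property. For any $\lambda_s>1/\varepsilon$, put $V_s=\lambda_sU_s^0$. The conclusions of Theorem 2 hold for almost every $d$ with $|\lambda_s/d_s-1|<\varepsilon$ for all $s$ and, given $d$, almost every $c$ with $\|c-c^0\|<\varepsilon$. Here (11) is formed after restricting each source to a small interval around $x_s^*$.

*Proof.* Choose intervals $I_s'$ in the interior of $I_s$, with $x_s^*$ in their interiors, on which A2 holds. For small $\varepsilon$, the restricted sources also satisfy A1 and A3.

The error-free response $X_s^0$ is continuous and eventually constant. Rule (3) evaluates it within $1/(2\lambda_sm_s)$ of $(d_s/\lambda_s)q_s(t)$. Hence $x_s(t)-X_s^0(q_s(t))\to0$ uniformly as $\varepsilon\to0$. With $D$ the error-free dual function for $(U^0,c^0)$, it follows that

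$$\langle c-Rx(t),\,p(t)-p^*\rangle\ge D(p(t))-D(p^*)-o(1)\,\|p(t)-p^*\|.$$

The argument of Step 3, with $N=1$, now confines $p(t)$ eventually to any prescribed neighborhood of $p^*$, provided $\varepsilon$ and $\gamma$ are small. Then $x_s(t)\in I_s'$ for all large $t$. The tail of the trajectory is a trajectory of the restricted system, and Theorem 2 applies. ∎

For the quadratic utilities simulated in [14], the elasticity is $(M-x)/x$. The elasticity condition of the corollary is therefore $x_s^*>M_s/2$. The first simulation in [14] uses $M=100$ and $c=50$, which is exactly the boundary case.

## VII. The Threshold at Proportional Fairness

We now take $V_s'(x)=K_sx^{-\sigma}$ with $0<\sigma\le1$. The case $\sigma=1$ is proportional fairness. Away from the rate limits,

$$f_k(\xi)=\beta\,(\xi+\log K_s-\log k),\qquad\beta=1/\sigma\ge1.\tag{17}$$

**Theorem 3:** For these utilities, the following hold.

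*a) Dependence on the Initial Condition:* For every $\sigma\in(0,1]$, there are two sources sharing one link, and a nonempty open set of $(d,c)$, such that for all small $\gamma$ two initial conditions give source 1 different throughputs. The numbers of marks per window can be made arbitrarily large.

*b) Absence of Locking:* Let $\sigma<1$, with any network and any stepsize. Consider the trajectories on which source $s$ never takes the value $m_s$ or $M_s$. Those on which its rate is asymptotically periodic have $x_s(0)$ in a countable set.

*Proof.*

a) Fix any integer $j\ge1$, and let $I_1=[\frac12,2]$ and $K_1=\sqrt{j(j+1)}$. With $a=\frac\beta2\log(1+1/j)$, equation (17) gives

$$f_j(\xi)=\beta\xi+a,\qquad f_{j+1}(\xi)=\beta\xi-a.$$

At $z=j+\frac12$, the boundary between these two counts is $\xi=0$. The points $\pm a/(1+\beta)$ form a cycle with mean rate $\cosh(a/(1+\beta))$.

If $\beta=1$, a second cycle is $(a/4,-3a/4)$. Its mean rate is $e^{-a/4}\cosh(a/2)$, which is smaller.

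If $\beta>1$, a second cycle is $(u_+,u_-,-u_+,-u_-)$, where $u_\pm=a(\beta\pm1)/(\beta^2+1)$. By convexity, its mean rate is at least

$$\cosh\frac{a\beta}{\beta^2+1}>\cosh\frac a{1+\beta}.$$

Since $\beta(\beta+1)/(\beta^2+1)\le5/4$, every point of these cycles satisfies

$$0<|\xi|\le\tfrac58\log(1+1/j)<\log\frac{j+3/2}{j+1/2}.$$

So the rate limits are inactive, and the stated counts are admissible without ties. Hence there is $h\in(0,\frac14)$ such that both cycles remain orbits of source 1 under any price sequence in $[\frac12-h,\frac12+h]$, for all $d_1$ near $2j+1$.

For source 2, take $I_2=[N/2,2N]$, $d_2=1$ and $V_2'(x)=\frac12(N/x)^\sigma$. Set $c=N$. The price error of source 2 is at most $1/N$. For large $N$, a price $p\ge\frac12+\frac h2$ therefore gives $x_2<N-3$, and a price $p\le\frac12-\frac h2$ gives $x_2>N+3$. The load is below $c$ in the first case and above $c$ in the second. This remains true for nearby $(d,c)$.

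When $\gamma$ is small enough that each price step is at most $h/2$, the interval $[\frac12-h,\frac12+h]$ is invariant. Start the price at $\frac12$ and source 1 on either cycle. The two throughputs of source 1 differ. Finally, $j$ and $N$ may be arbitrarily large.

b) By (17), $\log x_s(n)$ equals $\beta^n\log x_s(0)$ plus a constant determined by $k_s(1),\dots,k_s(n)$. These counts therefore determine $\log x_s(0)$ to within $\sigma^n\log(M_s/m_s)$. In particular, the whole count sequence determines $x_s(0)$.

Away from the rate limits, $k_s(t)=x_s(t-1)V_s'(x_s(t))$. If the rate is asymptotically periodic, this integer sequence is eventually periodic. There are only countably many such sequences. ∎

The condition in b) is met by both sources in the network of a), once $j$ and $N$ are large, $h$ is small, and the price starts in the invariant interval. For $\sigma<1$, neither source in that network locks, except from countably many initial rates.

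Part b) also shows that the cycles used in a) are unstable when $\sigma<1$. We do not claim that typical initial conditions then give different throughputs.

## VIII. Conclusion and Future Work

Under A1–A3, for almost all round-trip times and capacities and for small stepsizes, quantized marking changes the problem that flow control solves, and the throughputs solve the new problem exactly. Aperiodic behavior is confined to as many sources as there are bottlenecks. Within the fair utility family, the condition $\sigma>1$ cannot be relaxed.

Three questions remain. The bound $\gamma_0$ comes from compactness and is not explicit. Assumption A3 is sufficient, but we have not determined the weakest condition that can replace it. Finally, as in the quantization analysis of [14], marks are rounded deterministically. Random marking would disturb exact periodicity, and it is open whether mean demand then remains monotone for inelastic sources.
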